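\documentclass[oneside,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[top=1.5cm,bottom=2cm,right=2.5cm,left=2.5cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\MISE}{\mathrm{MISE}}
\newcommand{\MIAE}{\mathrm{MIAE}}

\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\allowdisplaybreaks

\begin{document}

\title{Density estimation at marginal rates for directional-linear\\ and other mixtures of products}
\author{Claude}
\date{Autonomous unpublished manuscript}
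\maketitle

\begin{abstract}
Mixtures of products of densities, such as the von Mises-normal mixtures used for directional-linear data, are studied with factors in arbitrary families and no limit on the number of components. It is proved that any polynomial bound on the $L^1$ or $L^2$ metric entropy of the marginal models also holds for the joint model, up to a logarithmic factor. The joint density can therefore be estimated at the rate that entropy gives for the hardest marginal. The $L^1$ result requires no smoothness, boundedness or shape condition. It rests on a change of measure that carries the entropy of a convex set from $L^1$ to $L^r$. Versions stated in terms of minimax risks are derived, and the analogous statement for the Hellinger distance is shown to be false.
\end{abstract}

\section{Introduction}

A joint density is usually harder to estimate than its marginals. Under second order smoothness, the Mean Integrated Squared Error (MISE) of a kernel estimator has order $n^{-4/5}$ on the line and $n^{-4/(4+q)}$ on the $q$-dimensional sphere $\Omega_q$ (see \cite{Hall1987}). For a pair formed by a direction and a real number, the estimator of \cite{GP2013} has order $n^{-4/(5+q)}$. These authors conjectured that, for $q>1$, the two optimal bandwidths nevertheless keep their marginal orders, and they computed the exact MISE for mixtures of products of von Mises and normal densities. The conjecture fails for their estimator (Remark \ref{rem:conj}). Together with their model, however, it raises a general question: is a mixture of products ever substantially harder to estimate than its marginals?

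Mixtures of products are also known as latent class or multi-view models (see \cite{Hall2003}), and the question has been answered for particular families of factors. \cite{VL2021} obtained the $L^1$ rate $(N/n)^{1/3}$, up to logarithms, for $N$ components with Lipschitz factors. \cite{CKT2024} found the dependence on $N$ in a bivariate H\"older model whose factors are not individually controlled. \cite{V2023} allowed infinitely many components, with rates governed by the weights and Lipschitz constants. For scale mixtures of uniform densities, \cite{KKG2024} proved under a positivity assumption the conjecture of \cite{PW2012} that the univariate rate persists up to logarithms. When the factors have good linear approximations, the construction of \cite{Smolyak1963} applies. Each of these arguments uses specific properties of the factors. Entropy numbers of tensor products of operators were studied in an abstract setting by \cite{ET1993}.

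This work gives an answer for arbitrary families on arbitrary sample spaces. If every marginal model has metric entropy $\mathcal{O}(\eps^{-p})$, in $L^1$ or in $L^2$, then so does the model of all mixtures of products, up to a power of $\log(1/\eps)$. The exponent $p$ is not affected by the number of variables or of components. The $L^2$ statement is assembled from known tools of Gaussian and convex geometry. These tools are not available in $L^1$, and the main new ingredient is a theorem that overcomes this: a convex subset of $L^1$ has the same order of entropy in $L^r$, for an optimal range of $r\in(1,2]$, once the dominating measure is suitably changed. The choice of distance matters. For the squared Hellinger distance, two models that can each be estimated at rate $n^{-1/2+o(1)}$ may produce a joint model whose rate is no better than $n^{-2/5-o(1)}$.

Section \ref{sec:back} recalls the directional-linear estimator and introduces the models. Section \ref{sec:main} states the two entropy theorems. Their statistical consequences, a kernel estimator with the conjectured bandwidths and the Hellinger counterexample are given in Section \ref{sec:error}. Section \ref{sec:conc} collects final comments. The lemmas and proofs are deferred to the Appendix.

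\section{Background on directional-linear estimation and metric entropy}
\label{sec:back}

\subsection{The directional-linear kernel estimator}

Let $f_{\mathrm{vM}}(\cdot;\mathbf{y},\kappa)$ be the von Mises density on $\Omega_q$, proportional to $e^{\kappa\bx^T\mathbf{y}}$, and let $\phi_g$ be the centred normal density with variance $g^2$. For a sample $(\bX_1,Z_1),\ldots,(\bX_n,Z_n)$ from a density $f$ on $\Omega_q\times\R$, the estimator of \cite{GP2013} with these kernels is
\begin{align}
\hat f_{h,g}(\bx,z)=\frac1n\sum_{i=1}^nf_{\mathrm{vM}}(\bx;\bX_i,1/h^2)\,\phi_g(z-Z_i).\label{eq:kde}
\end{align}
Its asymptotic MISE has the form $\|c_1h^2\Delta_\bx f+c_2g^2\partial_z^2f\|_2^2+c_3(nh^qg)^{-1}$, where $\Delta_\bx$ is the Laplace--Beltrami operator and $c_1,c_2,c_3>0$. The conjecture was that the minimizing pair is $\big(\mathcal{O}(n^{-1/(4+q)}),\mathcal{O}(n^{-1/5})\big)$.

\begin{rem}\label{rem:conj}
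Suppose that $f$ depends on $\bx$. The operators $\Delta_\bx$ and $\partial_z^2$ commute and are nonpositive, so the cross term in the squared bias is nonnegative. The substitution $(h,g)=n^{-1/(5+q)}(h_0,g_0)$ gives $n^{-4/(5+q)}$ times a function of $(h_0,g_0)$ that is free of $n$ and has compact sublevel sets in $(0,\infty)^2$. Hence both optimal bandwidths have exact order $n^{-1/(5+q)}$.
\end{rem}

\subsection{Mixtures of products}

Let $\mathcal{X}_1,\ldots,\mathcal{X}_m$ be $\sigma$-finite measure spaces. For sets $K_i$ of functions on $\mathcal{X}_i$, define
\[
K_1\odot\cdots\odot K_m=\conv\{u_1\otimes\cdots\otimes u_m:\ u_i\in K_i\},
\]
where $(u_1\otimes\cdots\otimes u_m)(x_1,\ldots,x_m)=\prod_iu_i(x_i)$. Given any nonempty families $\cA_i$ of densities on $\mathcal{X}_i$, the \emph{joint model} and its \emph{marginal models} are
\[
\cM=\cA_1\odot\cdots\odot\cA_m,\qquad \cF_i=\conv\cA_i.
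\]
Thus $\cF_i$ is exactly the set of $i$-th marginals of densities in $\cM$, and $\cM=\cF_1\odot\cdots\odot\cF_m$. Directional-linear data correspond to $\mathcal{X}_1=\Omega_q$ and $\mathcal{X}_2=\R$. The upper bounds below also hold for the closure of $\cM$, which contains the mixtures with a continuous latent variable.

The \emph{metric entropy} $H_r(K,\eps)$ is the logarithm of the least number of sets of $L^r$ diameter at most $\eps$ that cover $K$. For a positive probability density $\mu$, the entropy $H_{r,\mu}(K,\eps)$ is defined in the same way from
\[
\|u\|_{r,\mu}=\Big(\int|u/\mu|^r\mu\Big)^{1/r}\geq\|u\|_1.
\]
This is the $L^r$ norm obtained when $\mu$ is taken as the dominating measure. Write $r'=r/(r-1)$. For $1<r\leq2$ and $t\geq1$,
\begin{align}
\mu\geq\nu/t\quad\text{implies}\quad\|u\|_{r,\mu}\leq t^{1/r'}\|u\|_{r,\nu}\leq t^{1/2}\|u\|_{r,\nu}.\label{eq:compare}
\end{align}

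Throughout, $\ell(\eps)=\log(e+1/\eps)$, and $c,C$ are positive constants that may change between occurrences. The symbol $\lessapprox$ denotes an inequality up to a factor $C\ell(\eps)^C$ for $0<\eps\leq1$, or $C(\log n)^C$ for $n\geq2$.

\section{Main results}
\label{sec:main}

Fix $A>0$, $p>0$ and $b\geq0$, and let $\varphi(\eps)=A\eps^{-p}\ell(\eps)^b$. The following conditions on a set $K$ of functions will be considered:
\begin{enumerate}[label=\textbf{E\arabic{*}}.,ref=\textbf{E\arabic{*}}]
\item $K$ is a convex subset of $L^1$ and $H_1(K,\eps)\leq\varphi(\eps)$ for all $\eps>0$.\label{E1}
\item $K$ is a convex subset of $L^2$ and $H_2(K,\eps)\leq\varphi(\eps)$ for all $\eps>0$.\label{E2}
\end{enumerate}
Convexity is automatic for the marginal models $\cF_i$, so for them these are only conditions on size.

\begin{theo}\label{th:main}
If $K_1,\ldots,K_m$ satisfy \ref{E1}, then
\[
H_1(K_1\odot\cdots\odot K_m,\eps)\lessapprox\eps^{-p}.
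\]
If they satisfy \ref{E2}, the same bound holds for $H_2$.
\end{theo}

Fixing all the factors but one embeds a multiple of $\cF_i$ isometrically in $\cM$. Consequently, for arbitrary families $\cA_i\subset L^r$, the entropy exponent $p_r(K)=\inf\{p>0:H_r(K,\eps)=\mathcal{O}(\eps^{-p})\}$ satisfies
\[
p_r(\cM)=\max_{1\leq i\leq m}p_r(\cF_i),\qquad r=1,2.
\]
For the usual anisotropic smoothness classes, by contrast, the marginal exponents add up. The logarithmic factor cannot be dropped in general. Distribution functions on $[0,1]$ have $L^2$ entropy of order $\eps^{-1}$, whereas those on $[0,1]^2$, which are mixtures of their products, have order $\eps^{-1}\ell(\eps)^{3/2}$ (see \cite{BGL2007}).

The difficulty in Theorem \ref{th:main} is the unbounded number of components. In a Hilbert space a mixture can be approximated by sampling a few of them, but in $L^1$ this gives no rate at all. The next result removes the obstacle.

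\begin{theo}\label{th:change}
Let $K$ satisfy \ref{E1} and let $1<r\leq2$ be such that $r'>p$. For every $\eps>0$ there is a positive probability density $\mu$ such that
\[
H_{r,\mu}(K,\eps)\leq\Gamma\varphi(\eps),\qquad\Gamma=C\,(1-p/r')^{-(2+2p+b)},
\]
where $C\geq1$ depends only on $p$ and $b$.
\end{theo}

The factorization theorems of \cite{Rosenthal1973} and \cite{Maurey1974} provide changes of measure that make certain subsets of $L^1$ bounded in $L^r$. Theorem \ref{th:change} preserves the entropy as well, with no logarithmic loss. It may be read as a Sobolev embedding for sets with no notion of smoothness: for functions on $\Omega_q$ with $s$ derivatives in $L^1$ one has $p=q/s$, and $r'>p$ is the classical condition for compactness in $L^r$.

\begin{rem}
The condition $r'>p$ cannot be relaxed. Let $K\subset\ell^1$ be the convex hull of the vectors $\pm k^{-1/p}e_k$, $k\geq1$. Truncation shows that it satisfies \ref{E1} with $b=1$. A convex set of finite entropy is bounded, and $K$ is bounded for $\|\cdot\|_{r,\mu}$ only if $\mu_k\geq ck^{-r'/p}$. This is not summable when $r'\leq p$.
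\end{rem}

The idea of the proof is as follows. The average of $k$ independent random elements of $K$ lies in $K$, so it has a short $L^1$ description, and each summand accounts for only a fraction $1/k$ of the information in that description. A few such descriptions suffice to locate the peaks of one summand, because these stand out above the sum of the others. Since higher peaks allow a larger $k$, all of them can be described cheaply. A minimax argument then yields one measure $\mu$ that serves the whole set.

\section{Error measurement and optimal rates}
\label{sec:error}

For a class $\cF$ of densities and samples of size $n$, the minimax Mean Integrated Absolute Error (MIAE) and the minimax MISE are
\[
\MIAE_n(\cF)=\inf_{\hat f}\sup_{f\in\cF}\E\|\hat f-f\|_1,\qquad
\MISE_n(\cF)=\inf_{\hat f}\sup_{f\in\cF}\E\|\hat f-f\|_2^2.
\]
It is also useful to consider the error when each observation comes, with probability $1/2$, from a known background density $\mu$. The worst case over backgrounds is
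\[
\MIAE_n^\ast(\cF)=\sup_\mu\MIAE_n\big(\{(f+\mu)/2:f\in\cF\}\big).
\]
Each of these three errors for $\cM$ is at least a constant times the same error for $\cF_i$, as is seen by simulating the other coordinates from fixed densities. The results below go in the opposite direction.

\subsection{MIAE and MISE for mixtures of products}

\begin{coro}\label{cor:rates}
If the marginal models satisfy \ref{E1}, then $\MIAE_n(\cM)$ and $\MIAE_n^\ast(\cM)$ are $\lessapprox n^{-1/(2+p)}$. If they satisfy \ref{E2} and are uniformly bounded, then $\MISE_n(\cM)\lessapprox n^{-2/(2+p)}$.
\end{coro}

For instance, directional factors in a H\"older ball of order $s$, combined with uniformly bounded nonincreasing linear factors on $[0,1]$, have $p=\max(q/s,1)$. The MIAE is then $\lessapprox\max(n^{-s/(2s+q)},n^{-1/3})$, the larger of the two marginal rates. No property of the factors other than their entropy is used. In the following result entropy disappears from the hypotheses too.

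\begin{theo}\label{th:risk}
\begin{enumerate}[label=(\roman*)]
\item Let $0<a<1$. Suppose that each $\cF_i$ is uniformly bounded and contains one density that is bounded away from zero. If $\MISE_n(\cF_i)=\mathcal{O}(n^{-a})$ for all $i$, then $\MISE_n(\cM)\lessapprox n^{-a}$.
\item Let $1/4<a<1/2$ and let the families $\cA_i$ be arbitrary. If $\MIAE_n^\ast(\cF_i)=\mathcal{O}(n^{-a})$ for all $i$, then $\MIAE_n(\cM)$ and $\MIAE_n^\ast(\cM)$ are $\lessapprox n^{-a}$.
\end{enumerate}
\end{theo}

Part (i) concerns spaces of finite measure, such as spheres and bounded intervals, and its passage from risk to entropy follows \cite{YB1999}. In part (ii) that passage relies on Theorem \ref{th:change} having no logarithmic loss.

\subsection{Some calculations for particular mixtures}

The estimators behind Corollary \ref{cor:rates} are selected from nets. For twice differentiable factors an explicit one is available, which gives a meaning to the conjectured bandwidths. Let $\hat f^{j,k}$ be the estimator (\ref{eq:kde}) with $(h,g)=(2^{-j},2^{-k})$ for $j,k\geq0$, and let it be zero if $j$ or $k$ equals $-1$. The construction of \cite{Smolyak1963} suggests
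\[
\tilde f=\sum_{j,k\geq0:\ (4+q)j+5k\leq\log_2n}\big(\hat f^{j,k}-\hat f^{j-1,k}-\hat f^{j,k-1}+\hat f^{j-1,k-1}\big).
\]
The smallest directional and linear bandwidths in this sum have orders $n^{-1/(4+q)}$ and $n^{-1/5}$.

\begin{prop}\label{prop:kernel}
Let $q>1$. Let $\cA_1$ consist of the densities on $\Omega_q$ with $\|u\|_2+\|\Delta_\bx u\|_2\leq B$, and $\cA_2$ of those on $\R$ with $\|v\|_2+\|v''\|_2\leq B$. Then $\sup_{f\in\cM}\E\|\tilde f-f\|_2^2\leq Cn^{-4/(4+q)}$.
\end{prop}

This is the rate of the directional component alone, and $q>1$ is the range of the conjecture.

The last result shows that marginal rates are not a formal consequence of conditional independence. Let $d_H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$.

\begin{prop}\label{prop:hell}
There are families $\cA_1$ on $\Omega_q$ and $\cA_2$ on $\R$ such that
\[
\inf_{\hat f}\sup_{f\in\cF_i}\E\,d_H^2(\hat f,f)\lessapprox n^{-1/2}\quad(i=1,2),\qquad
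\inf_{\hat f}\sup_{f\in\cM}\E\,d_H^2(\hat f,f)\geq n^{-2/5-o(1)}.
\]
\end{prop}

The construction pairs a Ramsey graph with its complement, a device known from zero-error information theory (see \cite{AO1995}).

\section{Conclusions}
\label{sec:conc}

In $L^1$ and in $L^2$, a model of mixtures of products has the entropy exponent of its largest marginal, whatever the factors are. Dependence through a latent variable therefore costs only logarithmic factors in the resulting rates. For the Hellinger distance the cost can be a power of $n$.

Several questions are not settled here. The powers of the logarithms have not been optimized, and they grow with $m$. The general estimators depend on the model and are not computationally efficient. Theorem \ref{th:risk}(ii) assumes marginal rates that are faster than $n^{-1/4}$ and that persist under a background. Outside that setting, the MIAE bound is proved only under the entropy condition of Corollary \ref{cor:rates}.

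\appendix

\section{Some technical lemmas}

Write $I(U;V)$ for mutual information. If $U$ is uniform on a finite set $T$ and can be recovered from $V$ with error probability at most $1/10$, then
\begin{align}
\log|T|\leq3I(U;V).\label{eq:fano}
\end{align}
Indeed, Fano's inequality gives $I(U;V)\geq0.9\log|T|-0.33$, which is at least $\frac13\log|T|$ when $|T|\geq2$.

In Lemmas \ref{lem:code} and \ref{lem:step}, $K=\conv\{\pm u_1,\ldots,\pm u_N\}$ satisfies \ref{E1}, $1<r\leq2$ and $r'>p$. A probability density $\mu$ is called \emph{admissible} if it is positive and all the ratios $u_i/\mu$ are bounded. Such densities exist by $\sigma$-finiteness. The constant $\Gamma_0$ has the same form as $\Gamma$ in Theorem \ref{th:change}, and does not depend on $N$.

The proof of Lemma \ref{lem:code} borrows three devices: the direct sum argument for information of \cite{BJKS2004}, the median of noisy sums of \cite{CCF2004} and the comparison of scales of \cite{Lepski1990}.

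\begin{lem}\label{lem:code}
Let $\mu$ be admissible and $s>0$. Let $U$ be a symmetric random element of $K$ with finitely many values, such that $\E|U(x)|^r\leq s^r\mu(x)^r$ for all $x$. Then there is a random function $V$ with finitely many values and with $V/\mu$ bounded, such that
\[
\E\|U-V\|_{r,\mu}\leq s/1000,\qquad I(U;V)\leq\Gamma_0\varphi(s).
\]
\end{lem}

\begin{lem}\label{lem:step}
Let $\nu$ be admissible, $\eps>0$ and $K'=\{u\in K:\|u\|_{r,\nu}\leq\eps\}$. Then there is an admissible $\mu$ such that $H_{r,\mu}(K',\eps/2)\leq9\Gamma_0\varphi(2\eps)$.
\end{lem}

The other three lemmas follow known methods, and are proved for completeness. Lemma \ref{lem:lin} adapts the $K$-convexity argument of \cite{Pisier1989}; see also \cite{LL1999}. Lemma \ref{lem:hilbert} uses Chevet's inequality as \cite{KL2002} do for tensor products of Gaussian processes. Lemma \ref{lem:maurey} combines Maurey's sampling with chaining, as in \cite{CKP1999}.

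For a compact symmetric convex set $K$ in a Euclidean space, let $\|y\|_K=\sup_{u\in K}u^Ty$ and $w(K)=\E\|\xi\|_K$, where $\xi$ is standard normal. Orthogonal projections do not increase $w$, and the radius of $K$ is at most $\sqrt{\pi/2}\,w(K)$. With this last fact, the inequalities of Dudley, Sudakov and Chevet (see \cite{LT1991}) give
\begin{align}
w(K)\leq C\int_0^{\operatorname{diam}K}\!\!H_2(K,t)^{1/2}\,dt,\quad
H_2(K,\eps)\leq\frac{Cw(K)^2}{\eps^2},\quad
w(K_1\odot K_2)\leq Cw(K_1)w(K_2),\label{eq:gauss}
\end{align}
with absolute constants.

\begin{lem}\label{lem:lin}
Let $K\subset\R^D$ be compact, symmetric and convex, with radius at most $R$. For $0<\delta\leq R/2$, put $w=w(\{u\in K:|u|\leq\delta\})$ and $d=\lceil\log_2(R/\delta)\rceil$. There is an orthogonal projection $P$ of rank at most $12w^2/\delta^2$ such that $w((\mathrm{Id}-P)K)\leq8dw$.
\end{lem}

\begin{lem}\label{lem:hilbert}
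Let $p<2$. If $K_1$ and $K_2$ are symmetric, have radius at most $R$ and satisfy \ref{E2}, then $H_2(K_1\odot K_2,\eps)\lessapprox\eps^{-p}$. The constants depend only on $A,p,b,R$.
\end{lem}

\begin{lem}\label{lem:maurey}
Let $p\geq2$ and $2\leq r'\leq p+1$. If $K_1,K_2\subset L^r$ have radius at most $R$ and $H_r(K_i,\cdot)\leq\varphi$, then $H_r(K_1\odot K_2,\eps)\lessapprox\eps^{-\max(p,r')}$. The constants depend only on $A,p,b,R$.
\end{lem}

\section{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{th:change}]
The set $K$ lies in a translate of $K-K$, and $H_1(K-K,\eps)\leq2\varphi(\eps/2)\leq C\varphi(\eps)$. Hence $K$ may be assumed symmetric.

Suppose first that $K=\conv\{\pm u_1,\ldots,\pm u_N\}$. Let $\nu$ be admissible, and consider a subset of $K$ with diameter at most $2\delta$ for $\|\cdot\|_{r,\nu}$. If $u_0$ is one of its points, the subset is contained in $u_0+2\{u\in K:\|u\|_{r,\nu}\leq\delta\}$. Lemma \ref{lem:step} therefore gives an admissible $\mu$, the same for all such subsets, with
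\[
H_{r,\mu}(K,\delta)\leq H_{r,\nu}(K,2\delta)+9\Gamma_0\varphi(2\delta).
\]
Start from any admissible density. For it, $K$ has diameter at most $2^L\eps$ for some $L\geq1$, and hence zero entropy at that scale. Apply the last inequality for $\delta=2^{L-1}\eps,\ldots,\eps$, changing the density each time. The final density satisfies
\[
H_{r,\mu}(K,\eps)\leq9\Gamma_0\sum_{j\geq1}\varphi(2^j\eps)\leq9\Gamma_0\varphi(\eps)\sum_{j\geq1}2^{-jp}.
\]

For a general $K$, take a sequence $(u_i)$ that is dense in $K$ for the $L^1$ norm. By the first part, for each $N$ there are a density $\mu_N$ and a labelling of $u_1,\ldots,u_N$ with a fixed set of at most $\exp\{C\Gamma_0\varphi(\eps)\}$ labels, such that $\|u_i-u_j\|_{r,\mu_N}\leq\eps/2$ whenever the labels agree. Pass to a subsequence along which the label of each $u_i$ is eventually constant.

By the theorem of \cite{Komlos1967}, a bounded sequence in $L^1$ has a subsequence whose Ces\`aro means converge almost everywhere. Let $\mu_\infty$ be such a limit for $(\mu_N)$. It has integral at most one, so there is a positive probability density $\mu\geq\mu_\infty/2$. The limit is unchanged if finitely many terms are discarded. Hence the convexity of $t\mapsto t^{1-r}$ and Fatou's lemma give $\|u_i-u_j\|_{r,\mu}\leq\eps$ whenever the limiting labels agree. The $L^1$ closures of the label classes cover $K$, and by Fatou's lemma again they have diameter at most $\eps$ for $\|\cdot\|_{r,\mu}$.
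\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Since $b$ is arbitrary and $K_1\odot\cdots\odot K_m=(K_1\odot\cdots\odot K_{m-1})\odot K_m$, induction reduces the statement to $m=2$. Each $K_i$ is bounded. It may be replaced by
\[
\conv(K_i\cup-K_i)=\{tu-(1-t)v:\ u,v\in K_i,\ 0\leq t\leq1\},
\]
which satisfies the same condition with a larger $A$, as is seen by discretizing $u$, $v$ and $t$. Under \ref{E2}, the result is now Lemma \ref{lem:hilbert} if $p<2$ and Lemma \ref{lem:maurey} with $r=2$ if $p\geq2$.

Assume \ref{E1} and fix $\eps\leq1$. Take $r'=2$ if $p<2$, and $r'=p+1/\ell(\eps)$ if $p\geq2$. In both cases the constant of Theorem \ref{th:change} satisfies $\Gamma\lessapprox1$. Fix $c_0\geq1$ with $\varphi(c_0)<\log2$, and put $\Lambda=c_0\Gamma^{1/p}\lessapprox1$. For $j\geq0$, let $\mu_{i,j}$ be the density given by Theorem \ref{th:change} for $K_i$ at scale $\Lambda2^{-j}$, and define
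\[
\mu_i=\sum_{j\geq0}\frac{\mu_{i,j}}{(j+1)(j+2)}.
\]
By (\ref{eq:compare}),
\[
H_{r,\mu_i}\big(K_i/\Lambda,(j+2)2^{-j}\big)\leq\Gamma\varphi(\Lambda2^{-j})\leq\varphi(c_02^{-j}).
\]
The case $j=0$ shows that $K_i/\Lambda$ has radius at most $2$. Taking the least $j$ with $(j+2)2^{-j}\leq\delta$ gives $H_{r,\mu_i}(K_i/\Lambda,\delta)\leq C\delta^{-p}\ell(\delta)^{p+b}$ for all $\delta>0$, where $C$ does not depend on $r$ or $\eps$.

The maps $u\mapsto u\mu_i^{-1/r'}$ are isometries into $L^r$, and their tensor product is the corresponding isometry for $\mu_1\otimes\mu_2$. Thus Lemma \ref{lem:hilbert} or Lemma \ref{lem:maurey} applies to the right-hand side of
\[
H_1(K_1\odot K_2,\eps)\leq H_{r,\mu_1\otimes\mu_2}\big((K_1/\Lambda)\odot(K_2/\Lambda),\,\eps/\Lambda^2\big).
\]
The resulting bound is $\lessapprox\eps^{-p}$ if $p<2$. If $p\geq2$, it is $\lessapprox\eps^{-r'}\leq e\,\eps^{-p}$.
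\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
For any class $\cF$, the minimum distance estimator of \cite{Yatracos1985} over an $\eps$-net satisfies $\E\|\hat f-f\|_1\leq3\eps+C\{(H_1(\cF,\eps)+1)/n\}^{1/2}$ for $f\in\cF$ (see Chapter 7 of \cite{DL2001}). Mixing with a fixed background does not increase the entropy. The first statement follows from Theorem \ref{th:main} with $\eps=n^{-1/(2+p)}$.

For the second, let $B$ bound the densities in $\cM$. Let $\hat f$ minimize $\|u\|_2^2-2P_nu$ over an $\eps$-net $T\subset\cM$, where $P_n$ is the empirical measure, and let $u_0\in T$ be nearest to $f$. With $P$ the true law,
\[
\|\hat f-f\|_2^2\leq\eps^2+2(P_n-P)(\hat f-u_0).
\]
Each $u-u_0$ is bounded by $B$ and has variance at most $B\|u-u_0\|_2^2$. Bernstein's inequality and a union bound give
\[
\E\max_{u\in T}\big\{2(P_n-P)(u-u_0)-\tfrac14\|u-u_0\|_2^2\big\}\leq CB(1+\log|T|)/n.
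\]
As $\|\hat f-u_0\|_2^2\leq2\|\hat f-f\|_2^2+2\eps^2$, it follows that $\E\|\hat f-f\|_2^2\leq3\eps^2+CB(1+\log|T|)/n$. The same choice of $\eps$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:risk}]
By Corollary \ref{cor:rates}, it suffices to check that $\cF=\cF_i$ satisfies \ref{E2} with $p=2/a-2$ in (i), and \ref{E1} with $p=1/a-2$ in (ii). Both parts use the following fact. If a density is chosen at random from a finite set, its mutual information with a sample of size $n$ is at most $n$ times the largest value of $\int(u-v)^2/v$ over pairs $u,v$ in the set.

(i) Let $f_0\in\cF$ satisfy $f_0\geq c$, and let $0<\eps\leq\operatorname{diam}\cF<\infty$. Let $T\subset\cF$ be finite, with pairwise $L^2$ distances in $(\eps/2,2\eps]$. The densities $(f+f_0)/2$, $f\in T$, belong to $\cF$, are more than $\eps/4$ apart and satisfy $\int(u-v)^2/v\leq2\eps^2/c$. For some $n\leq C\eps^{-2/a}$ there is an estimator with MISE at most $\eps^2/640$ throughout $\cF$. It identifies these densities with error probability at most $1/10$, so (\ref{eq:fano}) gives $\log|T|\leq6n\eps^2/c\leq C\eps^{-p}$. Taking $T$ maximal inside each set of diameter $2\eps$ yields $H_2(\cF,\eps)\leq H_2(\cF,2\eps)+C\eps^{-p}$. Summation over dyadic scales gives \ref{E2}.

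(ii) Here $0<p<2$. Let $K$ be the convex hull of finitely many (at least two) elements of $\cF$. Then $A=\sup_{\eps>0}\eps^pH_1(K,\eps)$ is positive and finite. Choose $\eps$ with $H_1(K,\eps)\geq A\eps^{-p}/2$; necessarily $\eps<2$. Theorem \ref{th:change}, with $r=2$ and $b=0$, gives a constant $L$ depending only on $p$ and a density $\mu$ such that $H_{2,\mu}(K,L\eps)\leq A\eps^{-p}/4$.

Consequently some $K'\subset K$ has diameter at most $L\eps$ for $\|\cdot\|_{2,\mu}$ and satisfies $H_1(K',\eps)\geq A\eps^{-p}/4$. A maximal set $T\subset K'$ with $L^1$ distances greater than $\eps/2$ has $\log|T|\geq A\eps^{-p}/4$. The densities $(f+\mu)/2$, $f\in T$, are more than $\eps/4$ apart and satisfy $\int(u-v)^2/v\leq L^2\eps^2/2$. By hypothesis, they can be estimated with MIAE at most $\eps/80$ from $n\leq C\eps^{-1/a}$ observations. Hence (\ref{eq:fano}) gives
\[
A\eps^{-p}/4\leq3nL^2\eps^2/2\leq C\eps^{-p}.
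\]
Thus $A\leq C$, uniformly in $K$. Every finite subset of $\cF$ with distances greater than $\delta/2$ therefore has at most $\exp(C\delta^{-p})$ elements, and \ref{E1} follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:kernel}]
By the Funk--Hecke formula, von Mises smoothing multiplies spherical harmonics of degree $l$ by $\E P_l(t)$. Here $P_l$ is the Gegenbauer polynomial with $P_l(1)=1$, and $t$ is the cosine of the angle between a draw from the kernel and its centre. For $h\leq1$,
\[
|1-P_l(t)|\leq P_l'(1)(1-t)=q^{-1}l(l+q-1)(1-t),\qquad\E(1-t)\leq Ch^2.
\]
Thus smoothing changes $u$ by at most $Ch^2\|\Delta_\bx u\|_2$ in $L^2$. Similarly, $\|\phi_g*v-v\|_2\leq g^2\|v''\|_2/2$.

Let $D_{j,k}$ be the general summand of $\tilde f$. The previous bounds give $\|\E D_{j,k}\|_2\leq C4^{-j-k}$ when $f=u\otimes v$, and by convexity for all $f\in\cM$. They also give $f=\sum_{j,k\geq0}\E D_{j,k}$. The squared $L^2$ norm of the product kernel is at most $Ch^{-q}g^{-1}$, so $\E\|D_{j,k}-\E D_{j,k}\|_2^2\leq C2^{jq+k}/n$. The pair $(j,k)$ enters $\tilde f$ exactly when $2^j\leq y_k=(n2^{-5k})^{1/(4+q)}$. Summing over $j$ by Minkowski's inequality,
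\[
\big(\E\|\tilde f-f\|_2^2\big)^{1/2}\leq C\sum_{k\geq0}\Big\{4^{-k}y_k^{-2}+(2^ky_k^q/n)^{1/2}\Big\}
=2Cn^{-\frac{2}{4+q}}\sum_{k\geq0}2^{-\frac{2(q-1)}{4+q}k}.
\]
The series converges because $q>1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hell}]
It suffices to work on a countable space, whose points can then be replaced by uniform densities on disjoint subsets of $\Omega_q$ or $\R$.

For $j\geq1$ and $k=2^j$, there is a graph $G_j$ on $\{1,\ldots,k\}$ with no clique and no independent set of more than $2j$ vertices (see \cite{Erdos1947}). On the block $\{1,\ldots,k\}^2\cup\{\ast\}$, let $W^j_{v,i}$ be the probability with mass $1/k$ at $(v,i)$, mass $1/k^2$ at every $(v',i')$ with $v'$ adjacent to $v$, and the remaining mass at $\ast$. The sample space is the disjoint union of the blocks. Take weights $\alpha_j$ proportional to $e^{-\sqrt j}$ with sum one, and let $\cA_1$ consist of all the probabilities $\sum_j\alpha_jW^j_{v_j,i_j}$. Define $\cA_2$ in the same way from the complementary graphs.

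\emph{Upper bound.} Fix a block and a law $\pi$ for $(v,i)$, and let $W=W^j_{v,i}$ be the resulting random probability. Put $\pi_v=\sum_i\pi_{v,i}$, and let $\bar\pi_v$ be the sum of $\pi_{v'}$ over the neighbours of $v$. At $y=(v,i)$, with $0/0=0$,
\[
\frac{\E W(y)^2}{\E W(y)}=\frac{\pi_{v,i}k^{-2}+\bar\pi_vk^{-4}}{\pi_{v,i}k^{-1}+\bar\pi_vk^{-2}}\leq\frac{\pi_{v,i}}{k\pi_{v,i}+\bar\pi_v}+\frac1{k^2}.
\]
The sum over $i$ of the first term on the right is at most $\min(1,\pi_v/\bar\pi_v)\leq2\pi_v/(\pi_v+\bar\pi_v)$. Give the vertices independent exponential clocks with rates $\pi_v$. Those that ring before all their neighbours form an independent set, whose expected size is $\sum_v\pi_v/(\pi_v+\bar\pi_v)$. This sum is therefore at most $2j$. The point $\ast$ contributes at most one, so $\sum_y\E W(y)^2/\E W(y)\leq4j+2$.

Since $d_H^2(u,u')\leq\sum_y(u-u')^2/u'$, the average of $t$ independent copies of $W$ has expected squared distance at most $(4j+2)/t$ from $\E W$. There are at most $k^{2t}$ such averages. Hence the mixtures on block $j$ have a Hellinger $\eps$-net of logarithmic size at most $Cj^2\eps^{-2}$. Squared distances add over blocks with weights $\alpha_j$, and the blocks with $j>C\ell(\eps)^2$ have total weight at most $\eps^2$. So $\cF_1$ and $\cF_2$ have Hellinger $2\eps$-nets of logarithmic size $H\lessapprox\eps^{-2}$. The estimator of \cite{Birge1983} based on such a net has risk at most $C\{\eps^2+(H+1)/n\}$. Take $\eps=n^{-1/4}$.

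\emph{Lower bound.} Fix the indices in all blocks except the $j$-th. In that block, use $(v,i)$ for the first factor and $(v,i')$ for the second with probability $k^{-3}(1+\theta_{v,i,i'}/2)$. Here each $k\times k$ matrix $\theta_v$ is tiled with matrices $\pm\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$, which leaves $D=k^3/4$ free signs.

Each factor is a point mass $\alpha_j/k$ plus a measure that depends only on $v$. Since the rows and columns of $\theta_v$ sum to zero, the mixture depends on $\theta$ only at the points $((v,i),(v,i'))$. A component with vertex $v'\neq v$ gives no mass to these points, because $v'$ cannot be adjacent to $v$ in both $G_j$ and its complement. Their masses are thus exactly $\alpha_j^2k^{-5}(1+\theta_{v,i,i'}/2)$.

The squared Hellinger distance between two of these mixtures is then $\beta=4(2-\sqrt3)\alpha_j^2k^{-5}$ times the number of signs in which they differ. By Assouad's lemma (see Chapter 2 of \cite{Tsybakov2009}), the minimax risk is at least $cD\beta$ whenever $n\beta\leq1$. The least $j$ with $k^5\geq2n$ gives the bound $c\alpha_j^2k^{-2}=n^{-2/5-o(1)}$.
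\end{proof}

\section{Proofs of the technical lemmas}

\begin{proof}[Proof of Lemma \ref{lem:code}]
Write $Y=U/\mu$, so that $\E|Y(x)|^r\leq s^r$, and denote also by $\mu$ the measure with that density. Let $\eta\in(0,1)$ be an absolute constant, to be chosen below. For $j\geq0$, put $\tau_j=s2^{j/r}$ and $\eta_j=\eta(j+1)^{-2}$.

\emph{Step 1: a description of a sum.} Fix $j\geq0$ and $k=2^j$. Let $U_1=U,U_2,\ldots,U_k$ be independent and identically distributed, with sum $S$. Since $S/k\in K$, condition \ref{E1} gives a function $\hat S$ of $S$ with $\|S-\hat S\|_1\leq\eta_j\tau_j$ that takes at most $\exp\{\varphi(\eta_js2^{-j/r'})\}$ values. By independence, $\sum_iI(U_i;\hat S)\leq I(U_1,\ldots,U_k;\hat S)$. The terms on the left are equal, and therefore
\begin{align}
I(U;\hat S)\leq2^{-j}\varphi\big(\eta_js2^{-j/r'}\big).\label{eq:info}
\end{align}

\emph{Step 2: the errors depend little on one summand.} Let $E_x$ be the event $|S(x)-\hat S(x)|>\tau_j\mu(x)$, and let $\beta(x)=\Prob(E_x)$. Markov's inequality gives $\int\beta\,d\mu\leq\eta_j$. Call $x$ good if $\beta(x)\leq1/16$. The other points form a nonrandom set of $\mu$-measure at most $16\eta_j$.

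The variables $\Prob(E_x\mid U_i)-\beta(x)$, $i=1,\ldots,k$, are the projections of the indicator of $E_x$ onto mutually orthogonal subspaces, and they have the same law. By Bessel's inequality, each has variance at most $\beta(x)/k$. For good $x$, Chebyshev's inequality gives
\begin{align}
\Prob\big\{\Prob(E_x\mid U)>1/8\big\}\leq256\beta(x)/k.\label{eq:cheb}
\end{align}
For independent random signs $\varsigma_i$, real numbers $a_i$ and $r\leq2$,
\begin{align}
\E\Big|\sum_i\varsigma_ia_i\Big|^r\leq\Big(\sum_ia_i^2\Big)^{r/2}\leq\sum_i|a_i|^r.\label{eq:type}
\end{align}
Hence, by symmetry, $\E|S(x)-U(x)|^r\leq\tau_j^r\mu(x)^r$. As $S-U$ is independent of $U$, the event $|S(x)-U(x)|>8\tau_j\mu(x)$ has conditional probability at most $1/8$ given $U$. So, for good $x$ and outside the event in (\ref{eq:cheb}),
\[
\Prob\big\{|\hat S(x)/\mu(x)-Y(x)|\leq9\tau_j\ \big|\ U\big\}\geq3/4.
\]

\emph{Step 3: medians.} Let $t_j\leq C(j+1)$ be the least odd integer not smaller than $8\log(k/\eta_j)$. Draw $t_j$ copies of $\hat S$, conditionally independent given $U$. Let $M_j(x)$ be the median of the values $\hat S(x)/\mu(x)$ if $x$ is good, and zero otherwise.

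For good $x$ and outside the event in (\ref{eq:cheb}), Hoeffding's inequality shows that $|M_j(x)-Y(x)|>9\tau_j$ has conditional probability at most $e^{-t_j/8}\leq\eta_j/k$. If $x$ is not good, this event has probability at most $s^r/\tau_j^r=1/k$. Altogether,
\begin{align}
(\Prob\otimes\mu)\{|M_j-Y|>9\tau_j\}\leq(256+1+16)\,\eta_j2^{-j}.\label{eq:level}
\end{align}

\emph{Step 4: combining the levels.} Choose $J\geq0$ with $|Y|\leq9\tau_J$ everywhere, and set $M_J=0$. Construct $M_0,\ldots,M_{J-1}$ as above, conditionally independently given $U$. Add a level $j=-1$ by setting $\tau_{-1}=\eta s$ and $M_{-1}=\hat U/\mu$. Here $\hat U$ is a function of $U$ with $\|U-\hat U\|_1\leq\eta^2s$ and at most $\exp\{\varphi(\eta^2s)\}$ values. Then $\mu\{|M_{-1}-Y|>9\tau_{-1}\}\leq\eta$.

Consider the intervals $B_j(x)=[M_j(x)-9\tau_j,M_j(x)+9\tau_j]$ for $-1\leq j\leq J$. Let $j_0$ be the least index for which $\bigcap_{j=j_0}^JB_j(x)$ is nonempty, and let $V(x)/\mu(x)$ be the midpoint of this intersection. Then $V$ has finitely many values and $|V/\mu|\leq9\tau_J$.

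Let $j^\ast$ be the largest index with $Y(x)\notin B_{j^\ast}(x)$, or $j^\ast=-2$ if there is none. Then $j^\ast<J$ and $j_0\leq j^\ast+1$. Both $Y(x)$ and $V(x)/\mu(x)$ lie in $B_{j^\ast+1}(x)$, so they differ by at most $18\tau_{j^\ast+1}$. By (\ref{eq:level}),
\[
\E\|U-V\|_{r,\mu}^r\leq18^r\Big(\tau_{-1}^r+\eta\tau_0^r+\sum_{j\geq0}273\,\eta_j2^{-j}\tau_{j+1}^r\Big)\leq C_1\eta s^r,
\]
with $C_1$ absolute. The choice $C_1\eta\leq10^{-6}$ gives the first assertion.

Finally, $V$ is a function of $\hat U$ and of the copies of the variables $\hat S$. These are conditionally independent given $U$, so their joint information about $U$ is at most the sum of the individual ones. Using (\ref{eq:info}) and $\varphi(\delta s)\leq2^b\delta^{-p}\ell(\delta)^b\varphi(s)$,
\[
I(U;V)\leq\varphi(\eta^2s)+\sum_{j\geq0}t_j2^{-j}\varphi\big(\eta_js2^{-j/r'}\big)
\leq C\varphi(s)\sum_{j\geq0}(j+1)^{1+2p+b}\,2^{-j(1-p/r')}.
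\]
The last series is at most $C(1-p/r')^{-(2+2p+b)}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Let $\mathcal{S}\subset K'$ be a finite symmetric $(\eps/16)$-net for $\|\cdot\|_{r,\nu}$, and let $\mathcal{P}$ be the compact convex set of symmetric laws on $\mathcal{S}$. For $\rho\in\mathcal{P}$ and $U$ with law $\rho$, put $\sigma_\rho(x)=(\E|U(x)|^r)^{1/r}$. Then
\[
\|\sigma_\rho\|_1\leq\|\sigma_\rho\|_{r,\nu}=\big(\E\|U\|_{r,\nu}^r\big)^{1/r}\leq\eps.
\]
Hence
\[
\mu_\rho=\frac{\sigma_\rho}{2\eps}+\Big(1-\frac{\|\sigma_\rho\|_1}{2\eps}\Big)\nu
\]
is an admissible density, with $\mu_\rho\geq\nu/2$ and $\sigma_\rho\leq2\eps\mu_\rho$. As $\nu$ is admissible, $\mu_\rho/\nu$ is bounded and depends continuously on $\rho$ in the uniform norm.

Write $H=\Gamma_0\varphi(2\eps)$. For $\rho\in\mathcal{P}$ and any law $\rho'$ on $\mathcal{S}$, define
\[
F(\rho,\rho')=\inf\Big\{\frac{I(U;V)}{H}+\frac{500}{\eps}\,\E\|U-V\|_{r,\mu_\rho}\Big\}.
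\]
Here $U$ has law $\rho'$, and the infimum is over the Markov kernels from $\mathcal{S}$ to finite sets of functions $v$ with $v/\nu$ bounded. The function $F$ has three properties.
\begin{itemize}
\item It is finite and continuous in $\rho$, by (\ref{eq:compare}).
\item It is concave in $\rho'$, because for a fixed kernel the information is concave and the expectation is linear in the input law.
\item $F(\rho,\rho)\leq2$ for all $\rho\in\mathcal{P}$, by Lemma \ref{lem:code} with $s=2\eps$.
\end{itemize}
The minimax inequality of \cite{Fan1972} states that $\min_\rho\sup_{\rho'}F(\rho,\rho')\leq\sup_\rho F(\rho,\rho)$ on a compact convex set, provided that $F$ is lower semicontinuous in its first argument and quasi-concave in its second. So there is $\rho_0$ with $F(\rho_0,\rho')\leq2$ for all $\rho'\in\mathcal{P}$. This extends to every law $\rho'$ on $\mathcal{S}$, because $F(\rho_0,\cdot)$ is concave and invariant under reflection.

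Set $\mu=\mu_{\rho_0}$. Let $T\subset\mathcal{S}$ be a maximal set with distances greater than $\eps/8$ for $\|\cdot\|_{r,\mu}$, and let $U$ be uniform on $T$. There is a $V$ with $I(U;V)\leq3H$ and $\E\|U-V\|_{r,\mu}\leq3\eps/500$. The point of $T$ nearest to $V$ differs from $U$ with probability at most $48/500<1/10$. Thus $\log|T|\leq9H$ by (\ref{eq:fano}). By (\ref{eq:compare}), $\mathcal{S}$ is an $(\eps/8)$-net of $K'$ for $\|\cdot\|_{r,\mu}$. The balls of radius $\eps/4$ centred at the points of $T$ therefore cover $K'$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lin}]
Let $K_\delta=\{u\in K:|u|\leq\delta\}$. By convex duality, $\|y\|_{K_\delta}=\min_z\{\delta|z|+\|y-z\|_K\}$. Let $\psi(y)$ be a measurable minimizer. The Gaussian Poincar\'e inequality bounds the variance of $\|\xi\|_{K_\delta}$ by the squared radius of $K_\delta$, which is at most $\pi w^2/2$. Hence
\[
\E|\psi(\xi)|^2\leq3w^2/\delta^2,\qquad\E\|\xi-\psi(\xi)\|_K\leq w.
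\]
Let $\psi=\sum_{k\geq0}\psi_k$ be the Hermite expansion. Then $\psi_1(\xi)=B\xi$ for a matrix $B$ with $\operatorname{tr}(BB^T)\leq3w^2/\delta^2$.

If $\xi'$ is an independent copy of $\xi$ and $|t|\leq1$, then $\E[\psi(t\xi+\sqrt{1-t^2}\,\xi')\mid\xi]=\sum_kt^k\psi_k(\xi)$. Jensen's inequality gives $\E\|t\xi-\sum_kt^k\psi_k(\xi)\|_K\leq w$. For $|t|\leq1/2$, orthogonality and $\|\cdot\|_K\leq R|\cdot|$ give
\[
\E\Big\|\sum_{k>d}t^k\psi_k(\xi)\Big\|_K\leq R\,2^{-d-1}\sqrt3\,w/\delta\leq w.
\]
So the polynomial $Q(t)=t\xi-\sum_{k\leq d}t^k\psi_k(\xi)$, of degree at most $d$, satisfies $\E\|Q(t)\|_K\leq2w$ on $[-1/2,1/2]$. By Bernstein's inequality for polynomials, the derivative at zero of a real polynomial of degree $d$ is at most $2d$ times its maximum modulus on this interval. The Hahn--Banach theorem extends this to the seminorm $\E\|\cdot\|_K$. Therefore $\E\|(\mathrm{Id}-B)\xi\|_K\leq4dw$.

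Let $P$ project onto the span of the eigenvectors of $\Sigma=(\mathrm{Id}-B)(\mathrm{Id}-B)^T$ with eigenvalue below $1/4$. Each such unit eigenvector $u$ has $|B^Tu|>1/2$, so the rank of $P$ is at most $4\operatorname{tr}(BB^T)\leq12w^2/\delta^2$. Moreover, $\Sigma-\frac14(\mathrm{Id}-P)$ is positive semidefinite. Thus $(\mathrm{Id}-B)\xi$ is distributed as $\frac12(\mathrm{Id}-P)\xi$ plus an independent centred normal vector. By Jensen's inequality, $w((\mathrm{Id}-P)K)=\E\|(\mathrm{Id}-P)\xi\|_K\leq8dw$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hilbert}]
Replace each $K_i$ by the symmetric convex hull of a finite $\eps/(8R)$-net contained in it. This moves the points of $K_1\odot K_2$ by at most $\eps/4$. It therefore suffices to bound $H_2(K_1\odot K_2,\eps/2)$ in finite dimension, with constants free of the dimension.

Let $\gamma=1/p-1/2>0$ and $J=\lceil p\log_2(1/\eps)\rceil$. For $0\leq j\leq J$, put $\delta_j=R2^{-j/p}/2$. Dudley's inequality in (\ref{eq:gauss}) gives $w(K_i)\leq C$ and $w(\{u\in K_i:|u|\leq\delta_j\})\lessapprox2^{-j\gamma}$. Apply Lemma \ref{lem:lin} to $K_1$ at these scales, and let $P_j$ project onto the sum of the ranges obtained for $\delta_0,\ldots,\delta_j$. Set $P_{-1}=0$. These projections are nested, and for $-1\leq j\leq J$,
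\[
\operatorname{rank}P_j\lessapprox2^j,\qquad w((\mathrm{Id}-P_j)K_1)\lessapprox2^{-j\gamma}.
\]
Since $P_j-P_{j-1}=P_j(\mathrm{Id}-P_{j-1})$, also $w((P_j-P_{j-1})K_1)\lessapprox2^{-j\gamma}$. Define $P_j'$ from $K_2$ in the same way.

The projection $\Pi=\sum_{j=0}^J(P_j-P_{j-1})\otimes P'_{J-j}$ has rank $\lessapprox2^J\lessapprox\eps^{-p}$. A volume comparison gives $H_2(\Pi(K_1\odot K_2),\eps/4)\lessapprox\eps^{-p}$. On the other hand,
\[
\mathrm{Id}-\Pi=\sum_{j=0}^J(P_j-P_{j-1})\otimes(\mathrm{Id}-P'_{J-j})+(\mathrm{Id}-P_J)\otimes\mathrm{Id}.
\]
Chevet's inequality, applied to each term, gives $w((\mathrm{Id}-\Pi)(K_1\odot K_2))\lessapprox2^{-J\gamma}\leq\eps^{1-p/2}$. By Sudakov's inequality, this set also has entropy $\lessapprox\eps^{-p}$ at scale $\eps/4$. Adding the two bounds completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:maurey}]
By rescaling, assume $R=1$. The set $T=\{u\otimes v:u\in K_1,v\in K_2\}$ lies in the unit ball, and $H_r(T,\delta)\leq2\varphi(\delta/2)$. Let $J=\lceil\log_2(4/\eps)\rceil$. For $1\leq j\leq J$, let $\pi_j$ map $T$ to a nearest point of a $2^{-j}$-net of minimal size, and let $\pi_0=0$. The set $D_j=\{\pi_jy-\pi_{j-1}y:y\in T\}$ has radius at most $3\cdot2^{-j}$, and $\log|D_j|\lessapprox2^{jp}$. Every point of $\conv T$ is within $\eps/4$ of $\sum_{j=1}^J\conv D_j$.

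A point $y\in\conv D_j$ is the mean of a random element of $D_j$. For independent copies $Y_1,\ldots,Y_k$ of that element, symmetrization and (\ref{eq:type}) give
\[
\Big(\E\Big\|y-\frac1k\sum_{i=1}^kY_i\Big\|_r^r\Big)^{1/r}\leq6\cdot2^{-j}k^{-1/r'}.
\]
Hence $y$ is within $\eps/(4J)$ of an average of $k_j=\lceil(24J2^{-j}/\eps)^{r'}\rceil$ elements of $D_j$. The sums over $j$ of such averages form an $(\eps/2)$-net for $\conv T=K_1\odot K_2$. Since $24J2^{-j}/\eps\geq1$ for $j\leq J$,
\[
H_r(K_1\odot K_2,\eps)\leq\sum_{j=1}^Jk_j\log|D_j|\lessapprox\eps^{-r'}\sum_{j=1}^J2^{j(p-r')}\lessapprox\eps^{-\max(p,r')}.\qedhere
\]
\end{proof}

\end{document}
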